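# Sharing the Cost of Cost Clusters: A Short Proof for Troubleshooting with Inside Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A troubleshooter orders repair actions so that the expected cost of fixing a device is as small as possible. When the actions lie in a tree of cost clusters with inside information, the "bottom-up P-over-C" algorithm of Ottosen and Jensen finds an optimal order of $n$ actions in $O(n \cdot \lg n)$ time. We give a short, self-contained proof of this theorem. We divide the cost of each cluster among the actions of its compound action. This gives a lower bound with one term for each pair of actions, and the output of the algorithm attains it. The proof covers arbitrary ties, zero repair probabilities and zero cluster costs, and it yields a formula for the optimal cost.

## 1 INTRODUCTION

A faulty device can usually be attacked by several repair actions, each with a cost and a chance of success. They are tried one at a time until one works, and we want the order with the least expected cost. Suppose that there is a single fault, no two actions address the same fault, costs are fixed, and no questions can be asked. Then it suffices to sort by probability over cost. This is the "P-over-C" rule (Smith, 1956; Kadane and Simon, 1977).

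Costs are no longer fixed if part of the device must be dismantled to reach an action. (Langseth and Jensen, 2001) modelled this with *cost clusters*. (Ottosen and Jensen, 2010) let the clusters form a tree and proved, as their Theorem 3, that a bottom-up version of the rule is optimal. Their proof treats trees of depth one by interchanging subsequences, extends those lemmas to general trees, and then shows that some optimal sequence contains the blocks built by the algorithm.

Several troubleshooting problems are scheduling problems in another form (Lín, 2015). If opening a cluster is regarded as a job of weight zero, ours is that of minimizing weighted completion time under tree precedence constraints, solved by (Horn, 1972), (Adolphson and Hu, 1973) and (Sidney, 1975). The classical argument moves a job of largest ratio next to its parent, contracts the two, and repeats. The interchange step is short. To obtain the theorem from it, however, one must also translate the model and match the bottom-up output, ties included, with a run of the contraction procedure. The bottom-up algorithm itself is closer to the series-parallel algorithm of (Lawler, 1978). That algorithm was proved correct by linear programming duality in (Goemans and Williamson, 2000), and more simply in (Paes Leme and Shmoys, n.d.) using the pairwise formulation of (Chudak and Hochbaum, 1999).

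These duality proofs are the closest earlier work, since we too exhibit a lower bound that the algorithm meets. We also borrow the idea of amortizing an opening cost from (Weber, 1992) and (Kleinberg et al., 2016). In particular, Equation 2 below is an analogue of the capped values of the latter paper, which (Zhang, 2026) uses on trees. Our contribution is the explicit cost shares and the way they are counted: each pair of actions is compared at its lowest common cluster. Optimality then follows from one counting inequality. We need no interchange argument, contracted model or linear program, and we never have to show that a compound action is the most efficient way into its subtree.

## 2 PRELIMINARIES

A set of $n$ actions is partitioned into *clusters*, which are the nodes of a tree with root $\mathcal R$. An action $\alpha$ has a *cost* $C_\alpha>0$ and a *repair probability* $P_\alpha\ge 0$. We write $\mathcal A(\mathcal K)$ for the set of actions in $\mathcal K$ and its descendants, and $\alpha\wedge\beta$ for the lowest cluster $\mathcal K$ with $\alpha,\beta\in\mathcal A(\mathcal K)$.

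The root is open from the start. Each of the $\ell$ other clusters $\mathcal K$ has a parent $\mathcal K'$ and a combined opening and closing cost $C_{\mathcal K}\ge0$. *Inside information* means that the device can be tested, at no cost, while clusters are open. Hence $C_{\mathcal K}$ is paid only once, and we charge it to the first action performed from $\mathcal A(\mathcal K)$. Sums over clusters always omit the root.

A *troubleshooting sequence* $s=\langle\alpha_1,\dots,\alpha_n\rangle$ is an ordering of all the actions. There is a single fault and different actions address different faults, so the successes of the actions are mutually exclusive. Step $i$ is therefore reached with probability $1-\sum_{j<i}P_{\alpha_j}$.

**Definition 1.** *Let $c_i$ be $C_{\alpha_i}$ plus the cluster costs charged to $\alpha_i$. The* expected cost of repair *of $s$ is*

$$\mathrm{ECR}(s)=\sum_{i=1}^n c_i\Big(1-\sum_{j<i}P_{\alpha_j}\Big).$$

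*A sequence is* optimal *if it minimizes the ECR.*

Let $T_s(\alpha_i)=c_1+\dots+c_i$ be the cost paid up to and including $\alpha_i$. Collecting the coefficient of each $P_\alpha$ gives

$$\mathrm{ECR}(s)=Q+\sum_\alpha P_\alpha\,T_s(\alpha), \tag{1}$$

where $Q=(1-\sum_\alpha P_\alpha)(\sum_\alpha C_\alpha+\sum_{\mathcal K}C_{\mathcal K})$ does not depend on $s$.

## 3 THE BOTTOM-UP P-OVER-C ALGORITHM

We recall the algorithm of (Ottosen and Jensen, 2010), using the word *item* for both atomic and compound actions. An item $a$ is a list of actions with a cost $C_a>0$. Its probability $P_a$ is the sum of the probabilities of its actions, and its *efficiency* is $\mathrm{ef}(a)=P_a/C_a$. A single action is an item with its own cost.

Working from the leaves, the algorithm partitions each $\mathcal A(\mathcal K)$ into a set $\mathcal K^\uparrow$ of items. It then joins some of these as follows.

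**Definition 2.** *The* efficiency *of a cluster $\mathcal K\neq\mathcal R$ is*

$$\mathrm{ef}(\mathcal K)=\max_{\emptyset\ne\mathcal M\subseteq\mathcal K^\uparrow}\ \frac{\sum_{a\in\mathcal M}P_a}{C_{\mathcal K}+\sum_{a\in\mathcal M}C_a},$$

*and its* maximizing set *$\mathcal M_{\mathcal K}$ is the largest set attaining the maximum. The* compound action *$\hat{\mathcal K}$ is the concatenation of the items of $\mathcal M_{\mathcal K}$ by descending efficiency. It has cost $C_{\mathcal K}+\sum_{a\in\mathcal M_{\mathcal K}}C_a$, and hence efficiency $\mathrm{ef}(\mathcal K)$.*

The following description of the maximizing set is known from (Langseth and Jensen, 2001) and (Ottosen and Jensen, 2010). We prove it in Section 4.

**Lemma 1.** $\mathcal M_{\mathcal K}=\{a\in\mathcal K^\uparrow:\mathrm{ef}(a)\ge\mathrm{ef}(\mathcal K)\}$.

---

**Algorithm 1** The bottom-up P-over-C algorithm (Ottosen and Jensen, 2010)

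1. Visit the clusters, children before parents. At $\mathcal K$, let $\mathcal K^\uparrow$ consist of the actions of $\mathcal K$ and, for each child $\mathcal L$, the item $\hat{\mathcal L}$ and the items of $\mathcal L^\uparrow\setminus\mathcal M_{\mathcal L}$.
2. Return the concatenation $s^*$ of the items of $\mathcal R^\uparrow$ by descending efficiency.

---

Every sort may break ties arbitrarily. Items are never split or reordered internally, so each $\hat{\mathcal K}$ occurs as a consecutive block of $s^*$.

For the running time, keep $\mathcal K^\uparrow$ in a priority queue with logarithmic insertion, extraction and merging, such as a leftist heap (Tarjan, 1983). To form $\hat{\mathcal K}$, extract the most efficient item. Continue as long as the efficiency of the next item is at least the ratio in Definition 2 for the items taken so far. This ratio never exceeds $\mathrm{ef}(\mathcal K)$, and it equals $\mathrm{ef}(\mathcal K)$ once $\mathcal M_{\mathcal K}$ has been taken. By Lemma 1 we therefore extract exactly $\mathcal M_{\mathcal K}$, in sorted order.

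Each of the $n+\ell$ items is inserted once and extracted once, there are $\ell$ merges, and no queue holds more than $n$ items. If compound actions are stored as lists of pointers, they are unfolded at the end in $O(n+\ell)$ time. As $\ell\le n$, the total is $O(n\cdot\lg n)$.

*Remark.* The correctness proof also allows clusters with no actions of their own. Discard subtrees without actions, and fuse each empty non-root cluster that has only one child with that child, adding their costs. This takes linear time, changes no ECR, and leaves $\ell<2n$.

**Example 1.** *Let $\mathcal K_1$ be a child of $\mathcal R$ with cost 8, and let $\mathcal K_2$ be a child of $\mathcal K_1$ with cost 3. The actions are as follows.*

| action | cluster | $P$ | $C$ |
|---|---|---|---|
| $\alpha$ | $\mathcal R$ | 0.2 | 5 |
| $\beta_1$ | $\mathcal K_1$ | 0.2 | 1 |
| $\beta_2$ | $\mathcal K_1$ | 0.1 | 4 |
| $\gamma_1$ | $\mathcal K_2$ | 0.3 | 1 |
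| $\gamma_2$ | $\mathcal K_2$ | 0.2 | 1 |

*Here $\hat{\mathcal K}_2=\langle\gamma_1,\gamma_2\rangle$ has efficiency $0.5/5$, and $\hat{\mathcal K}_1=\langle\beta_1,\gamma_1,\gamma_2\rangle$ has efficiency $0.7/14$. The output is $s^*=\langle\beta_1,\gamma_1,\gamma_2,\alpha,\beta_2\rangle$, with ECR 14.6.*

## 4 CORRECTNESS OF THE ALGORITHM

*Proof of Lemma 1.* Put $\lambda=\mathrm{ef}(\mathcal K)$. Every nonempty $\mathcal M\subseteq\mathcal K^\uparrow$ satisfies $\sum_{a\in\mathcal M}(P_a-\lambda C_a)\le C_{\mathcal K}$, with equality exactly when $\mathcal M$ attains the maximum in Definition 2. So $\mathcal M_{\mathcal K}$ is the largest set maximizing this sum. The maximum $C_{\mathcal K}$ is nonnegative, so this set consists of the items whose terms are nonnegative. □

For $\beta\in\mathcal A(\mathcal K)$, let $\mathrm{ef}_{\mathcal K}(\beta)$ be the efficiency of the item of $\mathcal K^\uparrow$ containing $\beta$. For $\mathcal K\ne\mathcal R$, Lemma 1 says that $\beta\in\hat{\mathcal K}$ if and only if $\mathrm{ef}_{\mathcal K}(\beta)\ge\mathrm{ef}(\mathcal K)$. Hence

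$$\mathrm{ef}_{\mathcal K'}(\beta)=\min\{\mathrm{ef}_{\mathcal K}(\beta),\ \mathrm{ef}(\mathcal K)\}. \tag{2}$$

**Lemma 2.** *If $\alpha,\beta\in\mathcal A(\mathcal K)$ and $\mathrm{ef}_{\mathcal K}(\beta)>\mathrm{ef}_{\mathcal K}(\alpha)$, then $\beta$ precedes $\alpha$ in $s^*$. In particular, each block $\hat{\mathcal K}$ precedes the rest of $\mathcal A(\mathcal K)$.*

*Proof.* We use induction down from the root, where the claim is step 2 of the algorithm. Let $\mathcal K\neq\mathcal R$. If $\alpha\in\hat{\mathcal K}$, then $\beta$ is also in $\hat{\mathcal K}$ and was sorted ahead of $\alpha$. Otherwise $\mathrm{ef}(\mathcal K)>\mathrm{ef}_{\mathcal K}(\alpha)$, so Equation 2 gives $\mathrm{ef}_{\mathcal K'}(\beta)>\mathrm{ef}_{\mathcal K'}(\alpha)$ and the induction hypothesis applies. □

We now divide $C_{\mathcal K}$ among the actions of $\hat{\mathcal K}$, giving each just enough to lower its efficiency to $\mathrm{ef}(\mathcal K)$.

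**Definition 3.** *The* share *of $\beta\in\hat{\mathcal K}$ in $\mathcal K$ is*

$$d_{\mathcal K}(\beta)=\frac{P_\beta}{\mathrm{ef}(\mathcal K)}-\frac{P_\beta}{\mathrm{ef}_{\mathcal K}(\beta)}.$$

*If $\mathrm{ef}(\mathcal K)=0$, we instead divide $C_{\mathcal K}$ equally among the actions of $\hat{\mathcal K}$. All other actions have share zero. For any cluster $\mathcal K$, the* price *of $\beta\in\mathcal A(\mathcal K)$ at $\mathcal K$ is*

$$\pi_{\mathcal K}(\beta)=C_\beta+\sum_{\mathcal L\text{ strictly below }\mathcal K}d_{\mathcal L}(\beta).$$

**Lemma 3.** *The shares in each $\mathcal K\ne\mathcal R$ are nonnegative and sum to $C_{\mathcal K}$. Moreover, $P_\beta/\pi_{\mathcal K}(\beta)=\mathrm{ef}_{\mathcal K}(\beta)$ for every cluster $\mathcal K$ and every $\beta\in\mathcal A(\mathcal K)$.*

*Proof.* The first claim is immediate if $\mathrm{ef}(\mathcal K)=0$. Otherwise the shares are nonnegative by Lemma 1, and summing them item by item gives $C_{\hat{\mathcal K}}-\sum_{a\in\mathcal M_{\mathcal K}}C_a=C_{\mathcal K}$.

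In the second claim, both sides equal $P_\beta/C_\beta$ at the cluster containing $\beta$. On passing from $\mathcal K$ to $\mathcal K'$, neither side changes unless $\beta\in\hat{\mathcal K}$. In that case the price goes from $P_\beta/\mathrm{ef}_{\mathcal K}(\beta)$ to $P_\beta/\mathrm{ef}(\mathcal K)$, or else $\mathrm{ef}(\mathcal K)=0=P_\beta$. Either way, both sides become $\mathrm{ef}(\mathcal K)$. □

**Theorem 1** (Ottosen and Jensen (2010)). *The output $s^*$ of Algorithm 1 is optimal.*

*Proof.* Fix any sequence $s$ and any action $\alpha$, and let $B$ be the set of actions preceding $\alpha$. Let

$$D_\alpha=C_\alpha+\sum_{\mathcal L:\ \alpha\in\mathcal A(\mathcal L)}C_{\mathcal L}$$

be the cost of performing $\alpha$ first. Besides $D_\alpha$, the total $T_s(\alpha)$ contains the costs of the actions in $B$ and of the further clusters that they open. An opened cluster costs at least the shares that $B$ holds in it, and $B$ holds no share in an unopened cluster. Therefore

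$$T_s(\alpha)\ \ge\ D_\alpha+\sum_{\beta\in B}\Big(C_\beta+\sum_{\mathcal L:\ \alpha\notin\mathcal A(\mathcal L)}d_{\mathcal L}(\beta)\Big)\ =\ D_\alpha+\sum_{\beta\in B}\pi_{\alpha\wedge\beta}(\beta). \tag{3}$$

The last step holds because, among the clusters $\mathcal L$ with $\beta\in\mathcal A(\mathcal L)$, those with $\alpha\notin\mathcal A(\mathcal L)$ are exactly those strictly below $\alpha\wedge\beta$.

Insert (3) into (1). Each unordered pair $\{\alpha,\beta\}$ of distinct actions contributes $P_\alpha\pi_{\alpha\wedge\beta}(\beta)$ if $\beta$ comes first, and $P_\beta\pi_{\alpha\wedge\beta}(\alpha)$ otherwise. Thus

$$\mathrm{ECR}(s)\ \ge\ Q+\sum_\alpha P_\alpha D_\alpha+\sum_{\{\alpha,\beta\}}\min\big\{P_\alpha\pi_{\alpha\wedge\beta}(\beta),\ P_\beta\pi_{\alpha\wedge\beta}(\alpha)\big\}. \tag{4}$$

The right-hand side does not depend on $s$. We check that $s^*$ attains it.

First, (3) is an equality for $s^*$. Suppose that $B$ opens a cluster $\mathcal L$ with $\alpha\notin\mathcal A(\mathcal L)$. By Lemma 2, the block $\hat{\mathcal L}$ starts before $\alpha$. It is consecutive and does not contain $\alpha$, so it also ends before $\alpha$. Hence $B$ holds all the shares in $\mathcal L$.

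Second, $s^*$ takes the smaller term for every pair. If $\beta$ precedes $\alpha$ and $\mathcal K=\alpha\wedge\beta$, Lemma 2 gives $\mathrm{ef}_{\mathcal K}(\beta)\ge\mathrm{ef}_{\mathcal K}(\alpha)$. By Lemma 3, this says that $P_\alpha\pi_{\mathcal K}(\beta)\le P_\beta\pi_{\mathcal K}(\alpha)$. □

**Example 2.** *In Example 1, the actions $\gamma_1,\gamma_2$ have shares $2,1$ in $\mathcal K_2$, and $\beta_1,\gamma_1,\gamma_2$ have shares $3,3,2$ in $\mathcal K_1$. The prices of $\beta_1,\gamma_1,\gamma_2$ are thus $1,3,2$ at $\mathcal K_1$ and $4,6,4$ at $\mathcal R$. For the last two actions of $s^*$, (3) reads*

$$T_{s^*}(\alpha)=19=5+(4+6+4),\qquad T_{s^*}(\beta_2)=23=12+(1+3+2+5).$$

## 5 CONCLUSION

Once the cluster costs are shared out, the bottom-up algorithm is the ordinary P-over-C rule applied to every pair of actions, at the prices of their lowest common cluster. This proves its optimality for all trees at once, with the flat cluster model as the case of depth one.

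The proof gives two further facts. The right-hand side of (4) is a formula for the optimal ECR. When all repair probabilities are positive, the two equality conditions also describe every optimal sequence. A sequence is then optimal if and only if (i) once it opens a cluster, it stays in that subtree until all actions with a positive share in the cluster have been performed, and (ii) $\mathrm{ef}_{\alpha\wedge\beta}(\beta)\ge\mathrm{ef}_{\alpha\wedge\beta}(\alpha)$ whenever $\beta$ precedes $\alpha$.

## References

Adolphson, D. and Hu, T. C. (1973). Optimal linear ordering. *SIAM Journal on Applied Mathematics*, 25:403–423.

Chudak, F. A. and Hochbaum, D. S. (1999). A half-integral linear programming relaxation for scheduling precedence-constrained jobs on a single machine. *Operations Research Letters*, 25:199–204.

Goemans, M. X. and Williamson, D. P. (2000). Two-dimensional Gantt charts and a scheduling algorithm of Lawler. *SIAM Journal on Discrete Mathematics*, 13:281–294.

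Horn, W. A. (1972). Single-machine job sequencing with treelike precedence ordering and linear delay penalties. *SIAM Journal on Applied Mathematics*, 23:189–202.

Kadane, J. B. and Simon, H. A. (1977). Optimal strategies for a class of constrained sequential problems. *Annals of Statistics*, 5:237–255.

Kleinberg, R., Waggoner, B. and Weyl, E. G. (2016). Descending price optimally coordinates search. In *ACM Conference on Economics and Computation*.

Langseth, H. and Jensen, F. V. (2001). Heuristics for two extensions of basic troubleshooting. In *Scandinavian Conference on Artificial Intelligence*.

Lawler, E. L. (1978). Sequencing jobs to minimize total weighted completion time subject to precedence constraints. *Annals of Discrete Mathematics*, 2:75–90.

Lín, V. (2015). Scheduling results applicable to decision-theoretic troubleshooting. *International Journal of Approximate Reasoning*. doi:10.1016/j.ijar.2014.08.004.

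Ottosen, T. J. and Jensen, F. V. (2010). The cost of troubleshooting cost clusters with inside information. In *Uncertainty in Artificial Intelligence*. arXiv:1203.3502.

Paes Leme, R. and Shmoys, D. B. (n.d.). A simpler primal-dual proof of Lawler's algorithm. Manuscript, www.renatoppl.com/papers/paesleme_shmoys_scheduling.pdf.

Sidney, J. B. (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*, 23:283–298.

Smith, W. E. (1956). Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3:59–66.

Tarjan, R. E. (1983). *Data Structures and Network Algorithms*. SIAM.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2:1024–1033.

Zhang, Y. (2026). Nested search. arXiv:2602.03720.
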